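# A Corrected Convergence Theorem, with an Elementary Proof, for Resilient Multi-Agent Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper revisits the trimmed-mean actor-critic algorithms of Lin, Gade, Sandhu and Liu, in which a reliable master aggregates the reports of workers, some of whom are Byzantine. Their main theorem asserts almost sure convergence of the critic and the actor. It cannot be proved as stated, because it is false: one Byzantine worker among seven can make both oscillate forever. A corrected theorem is proved instead. Under any attack, the critic is bounded, and its asymptotic distance from the claimed limit is, up to constant factors, the size of one explicit running average. This gives a necessary and sufficient condition for the original critic conclusion, and recovers that conclusion under the premise on which the original proof relies. The critic proof uses no limit theorem beyond the convergence of square-integrable martingales. A corrected statement for the actor follows.**

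## I. Introduction

In cooperative multi-agent reinforcement learning, agents with private rewards learn a joint policy by exchanging estimates of a value function. Zhang et al. [2] analyzed actor-critic algorithms of this kind for reliable agents. Lin, Gade, Sandhu and Liu [1] replaced averaging by a trimmed mean in order to tolerate Byzantine workers. Their main result, Theorem 3 of [1], claims almost sure convergence even when one scalar per worker is sent in each round. Its proof combines scrambling matrices, a stability theorem quoted from [2], the distributed stochastic approximation theory of [3], and a two-timescale argument.

Later work points to limits on such guarantees. Wu et al. [4] bound the mean-square error of trimmed temporal difference (TD) learning, for a fixed policy and discounted rewards, with a residual term that depends on reward heterogeneity. Figura et al. [5] show numerically that trimming can overestimate rewards, and Hairi et al. [6] prove impossibility results for Byzantine policy evaluation. Lee and Panagou [7] obtain exact convergence with a different algorithm and a weaker attack model. The closest work is that of Lin, Gupta and Liu [8]. They prove convergence of distributed linear stochastic approximation when the absolute probability sequence of the mixing matrices has a limit, and report nonconvergence in simulations when it does not.

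Several ideas used here are borrowed. Averaging the agents with an absolute probability sequence follows [8]. Measuring noise by its stepsize-weighted average follows Wang, Chong and Kulkarni [9]. Perturbed Lyapunov functions and the compactness argument for the actor come from [10], [11]. Identity (10) is a sample-path form of the known relation between the TD matrix and the Dirichlet form; see [12].

This paper makes three contributions. First, it gives counterexamples to Theorems 2 and 3 of [1]. Second, it proves a sharp replacement for the critic statement using three short lemmas and none of the four tools listed above. The proof covers full and scalar communication, with a fixed policy or a running actor. Third, it corrects the actor statement. We do not prove the theorem of [1] as printed, and the counterexamples show that no such proof exists.

## II. Distributed Reinforcement Learning

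### A. Multi-Agent Markov Decision Process

There are $N$ workers, a finite state space $\mathcal S$ and a finite joint action space $\mathcal A=\prod_i\mathcal A^i$. The joint policy is $\pi_\theta=\prod_i\pi^i_{\theta^i}$, with $\theta$ in a compact set $\Theta=\prod_i\Theta^i$. Write $x=(s,a)$ and $P^\theta(x'|x)=P(s'|s,a)\pi_\theta(s',a')$.

Let $\mathcal F_t$ be the history at the start of round $t$, including $x_t$ and all current parameters. Given $\mathcal F_t$, the pair $x_{t+1}$ has law $P^{\theta_t}(\cdot|x_t)$, and the reward $r^i_{t+1}$ has mean $R^i(x_t)$. The initial parameters, critic stepsizes $\beta_t>0$ and actor stepsizes $\alpha_t>0$ are deterministic. Assumptions 1–5 are those of [1].

*Assumption 1:* The policies are positive and continuously differentiable in $\theta$. Under each $\pi_\theta$, the state chain is irreducible and aperiodic.

*Assumption 2:* The rewards are uniformly bounded.

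*Assumption 3:* $\sum_t\alpha_t=\sum_t\beta_t=\infty$, $\sum_t(\alpha_t^2+\beta_t^2)<\infty$, $\alpha_t=o(\beta_t)$, and $\beta_{t+1}/\beta_t\to1$.

*Assumption 4:* $Q(x;\omega)=\phi(x)^\top\omega$ with $\phi(x)\in\mathbb R^K$. The matrix $\Phi$ with rows $\phi(x)^\top$ has full column rank, and its range does not contain the all-ones vector $\mathbf 1$.

*Assumption 5:* The actor uses the projection $\Gamma^i$ onto $\Theta^i$, and $\Theta$ contains a local maximum of the team's average return.

We read $\Gamma^i$ as Euclidean projection, with $\Theta^i$ convex so that it is single-valued. Let $\nu_\theta$ be the stationary law of $P^\theta$, and put $D_\theta=\operatorname{diag}(\nu_\theta)$ and $\mu^i_\theta=\nu_\theta^\top R^i$.

### B. Distributed Actor-Critic with Trimmed Mean

At most $f$ workers are Byzantine and send arbitrary reports. The others form the set $\mathcal N_g$ of normal workers, over which sums and maxima in $i,j$ range. While [1] requires $N>4f+2$, our proofs need only $N>2f$. Put

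$$\phi_t=\phi(x_t),\qquad H_t=\phi_t(\phi_{t+1}-\phi_t)^\top,\qquad b^i_t=(r^i_{t+1}-\mu^i_t)\phi_t .$$

Each normal worker computes

$$\mu^i_{t+1}=(1-\beta_t)\mu^i_t+\beta_tr^i_{t+1},\qquad \tilde\omega^i_t=\omega^i_t+\beta_t(H_t\omega^i_t+b^i_t).\tag{1}$$

Since $\beta_t\le1$ eventually, $\mu^i_t$ and $b^i_t$ are bounded by a deterministic constant.

The workers then report the entries of $\tilde\omega^i_t$ indexed by a set $\mathcal K_t$. This set contains all entries in Theorem 2 of [1], and one entry in Theorem 3. For $k\in\mathcal K_t$, the master discards the $f$ largest and $f$ smallest reports and returns the mean of the rest. Every report outside the range of the normal reports is discarded. Hence, for some convex weights $p^{jk}_t$,

$$\omega^{ik}_{t+1}=\begin{cases}\sum_jp^{jk}_t\tilde\omega^{jk}_t,&k\in\mathcal K_t,\\ \tilde\omega^{ik}_t,&k\notin\mathcal K_t.\end{cases}\tag{2}$$

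Fix any $\mathcal F_{t+1}$-measurable choice of these weights. Our convergence proofs use nothing else about trimming.

Either the policy is fixed, or each normal worker runs the actor

$$\theta^i_{t+1}=\Gamma^i\big(\theta^i_t+\alpha_tU^i(\theta_t,x_t)\omega^i_t\big),\tag{3}$$

where

$$U^i(\theta,x)=\nabla_{\theta^i}\log\pi^i_{\theta^i}(s,a^i)\Big(\phi(x)-\sum_{\bar a\in\mathcal A^i}\pi^i_{\theta^i}(s,\bar a)\phi(s,\bar a,a^{-i})\Big)^{\!\top}.$$

Thus $U^i\omega^i_t$ is the product $A^i_t\psi^i_t$ of [1]. The limiting equation in [1] moves only the normal workers' policy parameters, so we hold those of the Byzantine workers fixed.

### C. Communication Schedule

No rule for choosing $\mathcal K_t$ is given in [1]. Some rule is needed, since an entry that is never sent is never aggregated. Let $\tau_k(t)$ be the last round before $t$ in which entry $k$ was sent, or $0$ if there is none.

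*Assumption 6:* $\gamma_t:=\max_k\sum_{l=\tau_k(t)}^{t-1}\beta_l\to0$ almost surely.

The usual schedules satisfy the stronger condition

$$\textstyle\sum_t\mathbb E\gamma_t^2<\infty.\tag{4}$$

This is immediate for full or cyclic communication. If the sets $\mathcal K_t$ are independent and contain each entry with probability at least $q>0$, then $\beta_{t-n}$ appears in $\gamma_t$ with probability at most $K(1-q)^{n-1}$. Minkowski's inequality then gives

$$\Big(\sum_t\mathbb E\gamma_t^2\Big)^{1/2}\le\Big(\sum_t\beta_t^2\Big)^{1/2}\sum_{n\ge1}\sqrt{K(1-q)^{n-1}}<\infty .$$

## III. Convergence under Byzantine Attacks

### A. The Original Claim

A *weighting* $B=(B^i)_{i\in\mathcal N_g}$ is a family of nonnegative diagonal matrices with sum $I$. Given $B$, let $\omega_\theta$ solve

$$\Phi^\top D_\theta(P^\theta-I)\Phi\,\omega_\theta+\sum_iB^i\Phi^\top D_\theta(R^i-\mu^i_\theta\mathbf 1)=0.\tag{5}$$

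Theorem 3 of [1] claims that, for a certain weighting and a fixed policy, $\mu^i_t\to\mu^i_\theta$ and $\omega^i_t\to\omega_\theta$ almost surely. It also claims that the actor converges to an asymptotically stable equilibrium of

$$\dot\theta^i=\hat\Gamma^i[F^i(\theta)],\qquad F^i(\theta)=\sum_x\nu_\theta(x)U^i(\theta,x)\omega_\theta,\qquad i\in\mathcal N_g,\tag{6}$$

where $\hat\Gamma^i[v]=\lim_{\eta\downarrow0}(\Gamma^i(\theta^i+\eta v)-\theta^i)/\eta$.

Consider the following system, with $N=7$ and $f=1$. The states are independent and uniform on $\{1,\dots,7\}$. Worker 1 plays $u\in\{-1,1\}$ with probability $(1+\theta u)/2$, where $\theta\in[-\frac12,\frac12]$. The other workers have fixed uniform policies. Take

$$K=1,\qquad\phi(x)=u,\qquad r^i_{t+1}=\lambda^i(s_t)u_t,\qquad\beta_t=\tfrac1{t+1},\qquad\alpha_t=\tfrac1{(t+2)\log(t+2)},$$

and $\mu^i_0=\omega^i_0=0$. The single entry is always sent, so the two resilient algorithms of [1] coincide. In Examples 1 and 2 the seven $\lambda^i$ sum to zero, so every policy maximizes the team return. Assumptions 1–6 hold.

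Fix $\theta=0$. Then $\mu^i_t$ is an empirical mean and tends to $0$. The normal workers share one value $\omega_t$, and

$$(t+1)\omega_{t+1}=t\omega_t+u_tu_{t+1}\omega_t+g_t,\qquad g_t=\sum_ip^i_t\big(\lambda^i(s_t)-\mu^i_tu_t\big).$$

For $t\ge1$ we have $(1-\beta_t)^2+\beta_t^2\le(1-\beta_t/2)^2$, so

$$\|\omega_{t+1}\|_{L^2}\le(1-\beta_t/2)\|\omega_t\|_{L^2}+O(\beta_t).$$

The martingale differences $u_tu_{t+1}\omega_t$ are therefore bounded in $L^2$. The martingale strong law gives

$$\omega_t-\frac1t\sum_{l<t}g_l\to0\quad\text{almost surely}.\tag{7}$$

*Example 1 (no limit):* Let $(\lambda^i)=(1,1,1,-1,-1,-1,0)$, with worker 7 Byzantine. It duplicates the report of worker 1 when $\sigma_t=1$, and that of worker 4 when $\sigma_t=-1$. The trimmed mean puts weight $3/5$ on the duplicated value and $2/5$ on the other, so $g_t=\sigma_t/5+o(1)$. Choose $\sigma_t=(-1)^n$ for $2^n\le t<2^{n+1}$. By (7),

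$$\omega_{2^{n+1}}-(-1)^n/15\to0 .$$

Thus the critic almost surely fails to converge.

*Example 2 (wrong limit):* Let all workers be normal, and let $\lambda^i(s)$ be $6$ if $s=i$ and $-1$ otherwise. Each $\lambda^i$ has mean zero, so (5) gives $\omega_\theta=0$ for every $B$. But the trimmed mean of $(6,-1,\dots,-1)$ is $-1$. Hence $g_t\to-1$, and $\omega_t\to-1$ by (7).

To locate the error in [1], define the diagonal matrices

$$(W^i_t)_{kk}=p^{ik}_l,\quad\text{where } l \text{ is the first round}\ge t\text{ with }k\in\mathcal K_l .$$

Under Assumption 6 such a round exists, and $W_t$ is a weighting. Once the workers agree on an entry, further mixing leaves it unchanged. The infinite product of the mixing matrices from round $t$ onward is therefore $\mathbf 1\otimes[W^1_t,\dots,W^{|\mathcal N_g|}_t]$. The proof in [1], through its Lemma 4, takes this product to be independent of $t$ and uses it to define $B$. In other words, it presumes $W_t\equiv B$, which an adversary need not respect.

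### B. The Critic Step

For a bounded sequence $\xi$ of vectors or matrices, define its running average by

$$\langle\xi\rangle_0=0,\qquad\langle\xi\rangle_{t+1}=(1-\beta_t)\langle\xi\rangle_t+\beta_t\xi_t .$$

Call $\xi$ *negligible* if $\langle\xi\rangle_t\to0$. For a weighting $B$, put

$$e_t=\sum_i(W^i_t-B^i)b^i_t,\qquad\varepsilon(B)=\limsup_t\|\langle e\rangle_t\| .\tag{8}$$

**Theorem 1:** Let Assumptions 1–4 and 6 hold. Let the policy be fixed, or updated by (3) under Assumption 5. Then (5) has a unique solution, and there is a constant $C$, independent of the attack, for which the following holds almost surely. For every $i\in\mathcal N_g$, the sequence $\omega^i_t$ is bounded, $\mu^i_t-\mu^i_{\theta_t}\to0$, and for every weighting $B$,

$$C^{-1}\varepsilon(B)\le\limsup_t\|\omega^i_t-\omega_{\theta_t}\|\le C\varepsilon(B).\tag{9}$$

In particular, the critic conclusion of [1] holds if and only if $\varepsilon(B)=0$.

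The proof uses three facts about sequences.

**(F1)** If $c>0$ and $v_{t+1}\le(1-c\beta_t)v_t+\beta_td_t$ eventually, then $\limsup v_t\le c^{-1}\limsup d_t$.

Indeed, for any larger number $\ell$, eventually $v_{t+1}-\ell\le(1-c\beta_t)(v_t-\ell)$, and $\sum\beta_t=\infty$. In particular, $\limsup\|\langle\xi\rangle_t\|\le\limsup\|\xi_t\|$. Negligible sequences thus form a vector space that contains all null sequences and is closed under uniform limits.

**(F2)** A bounded $\xi$ is negligible if $\sum\beta_t\xi_t$ converges, or if $\xi_t=\eta_{t+1}-\eta_t$ with $\eta$ bounded.

In both cases $\beta_t\xi_t=S_{t+1}-S_t+o(\beta_t)$ with $S_t\to0$: take $S_t=-\sum_{l\ge t}\beta_l\xi_l$ or $S_t=\beta_t\eta_t$, respectively. Now apply (F1) to $\|\langle\xi\rangle_t-S_t\|$.

**(F3)** If $\xi_t$ is uniformly bounded and $\mathcal F_{t+1}$-measurable, then $\xi_t-\mathbb E[\xi_t|\mathcal F_{t-n}]$ is almost surely negligible for each $n\ge0$.

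Along each residue class modulo $n+1$, these terms are martingale differences. Their $\beta$-weighted sum converges because $\sum\beta_t^2<\infty$, and (F2) applies.

We also need the identity

$$H_t+H_t^\top=\phi_{t+1}\phi_{t+1}^\top-\phi_t\phi_t^\top-G_t,\qquad G_t=(\phi_{t+1}-\phi_t)(\phi_{t+1}-\phi_t)^\top.\tag{10}$$

By Assumption 1 and compactness, all $P^\theta$ have the same transition graph, and their positive entries are at least some $\rho>0$. For some $n_0$, every ordered pair of vertices is joined by a path of length $n_0$. Given $\mathcal F_{t-n_0}$, the pair $(x_t,x_{t+1})$ therefore equals any given edge with probability at least $\rho^{n_0+1}$, however the policy moves. By Assumption 4, $\Phi v$ is nonconstant for $v\ne0$, so it changes along some edge. Hence there is $c>0$ with

$$\mathbb E[G_t|\mathcal F_{t-n_0}]\succeq2cI.\tag{11}$$

Taking stationary expectations in (10) shows that $\Phi^\top D_\theta(P^\theta-I)\Phi$ has negative definite symmetric part. So (5) has a unique solution. The maps $\nu_\theta$, $\mu^i_\theta$ and $\omega_\theta$ are Lipschitz on $\Theta$, since they are obtained from nonsingular linear systems with continuously differentiable coefficients.

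The first lemma reduces the network to a single recursion.

**Lemma 1:** Let $y_t=\sum_iW^i_t\omega^i_t$. Almost surely, $\omega^i_t-y_t\to0$ for all $i\in\mathcal N_g$, and

$$y_{t+1}=y_t+\beta_t\Big(H_ty_t+\sum_iW^i_tb^i_t+o(1)\Big).\tag{12}$$

*Proof:* Let $\Delta_t=\max_{i,j}\|\omega^i_t-\omega^j_t\|$. An entry of $\omega^i-\omega^j$ is reset to zero whenever it is sent. In any other round $l$, it changes by $O(\beta_l(1+\Delta_l))$. Thus, for a constant $C_0$ and large $t$,

$$\Delta_t\le C_0\gamma_t\big(1+\max_{l<t}\Delta_l\big).$$

Once $C_0\gamma_t\le\frac12$, this gives $\Delta_t\le\max(1,\max_{l<t}\Delta_l)$. So $\Delta_t$ is bounded, and the same inequality shows that $\Delta_t\to0$. Hence $\omega^i_t-y_t\to0$.

Next, $y_{t+1}=\sum_iW^i_t\tilde\omega^i_t$. For an entry that is sent, this is (2). For any other entry, the weights do not change from $t$ to $t+1$. Substituting (1) gives (12). ■

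The second lemma supplies both boundedness and convergence. It holds path by path, so the dependence of $W_t$ on the future does no harm.

**Lemma 2:** Almost surely, every solution of

$$z_{t+1}=z_t+\beta_t(H_tz_t+g_t+\xi_t),$$

with $g$ bounded and $\xi$ negligible, satisfies $\limsup\|z_t\|\le(2/c)\limsup\|g_t\|$.

*Proof:* By (10), (F2) and (F3), the sequence $\Xi_t=H_t+H_t^\top+\mathbb E[G_t|\mathcal F_{t-n_0}]$ is almost surely negligible. Fix such a path, put $q_t=1+\|z_t\|^2$, and let

$$V_t=\|z_t\|^2-z_t^\top\langle\Xi\rangle_tz_t-2\langle\xi\rangle_t^\top z_t=\|z_t\|^2+o(q_t).$$

Both running averages tend to zero, and $\|z_{t+1}-z_t\|=O(\beta_t\sqrt{q_t})$. Up to errors $o(\beta_tq_t)$, the increments of the three terms of $V_t$ are therefore

$$\beta_tz_t^\top(H_t+H_t^\top)z_t+2\beta_t(g_t+\xi_t)^\top z_t,\qquad-\beta_tz_t^\top\Xi_tz_t,\qquad-2\beta_t\xi_t^\top z_t .$$

Add them, and use (11) and $2g_t^\top z_t\le c\|z_t\|^2+\|g_t\|^2/c$. For large $t$,

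$$\begin{aligned}V_{t+1}&\le V_t+\beta_t\big(-c\|z_t\|^2+\|g_t\|^2/c+o(q_t)\big)\\&\le(1-c\beta_t/2)V_t+\beta_t\big(\|g_t\|^2/c+o(1)\big).\end{aligned}$$

By (F1), $\limsup V_t\le(2/c^2)\limsup\|g_t\|^2$. Since $(1-o(1))\|z_t\|^2\le V_t+o(1)$, the claim follows. ■

The third lemma averages over the Markov chain.

**Lemma 3:** Suppose $\theta_{t+1}-\theta_t\to0$ almost surely. Let $h(\theta,x)$ be continuous in $\theta$, and put $\bar h(\theta)=\sum_x\nu_\theta(x)h(\theta,x)$. Then $h(\theta_t,x_t)-\bar h(\theta_t)$ is almost surely negligible. This remains true when running averages are formed with $\alpha_t$.

*Proof:* Let $h_n(\theta,\cdot)=(P^\theta)^nh(\theta,\cdot)$. The sequence

$$h_n(\theta_{t-n},x_{t-n})-h_{n+1}(\theta_{t-n-1},x_{t-n-1})$$

is negligible, because replacing $\theta_{t-n}$ by $\theta_{t-n-1}$ costs $o(1)$ and leaves a bounded martingale difference. Telescoping shows that $h(\theta_t,x_t)-h_n(\theta_{t-n},x_{t-n})$ is negligible for each $n$. Also, $\bar h(\theta_{t-n})-\bar h(\theta_t)\to0$.

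The sequence in the lemma is therefore within $\sup\|h_n-\bar h\|$ of a negligible one. This supremum tends to zero, since all entries of $(P^\theta)^{n_0}$ are at least $\rho^{n_0}$. The argument does not use the ratio condition on the stepsizes, so it also applies to $\alpha_t$. ■

*Proof of Theorem 1:* Lemmas 1 and 2 show that $y_t$, and hence each $\omega^i_t$, is bounded. Therefore $\theta_{t+1}-\theta_t=O(\alpha_t)=o(\beta_t)$. So Lemma 3 applies, and the increments of $\mu^i_{\theta_t}$ and $\omega_{\theta_t}$ are $o(\beta_t)$.

The difference $\mu^i_t-\mu^i_{\theta_t}$ obeys the running-average recursion with input $r^i_{t+1}-\mu^i_{\theta_t}+o(1)$. This input is negligible by (F3) and Lemma 3, so the difference tends to zero.

Put $z_t=y_t-\omega_{\theta_t}$. By (12), $z_{t+1}=z_t+\beta_t(H_tz_t+e_t+\xi_t)$, where

$$\xi_t=H_t\omega_{\theta_t}+\sum_iB^i(r^i_{t+1}-\mu^i_{\theta_t})\phi_t+o(1).$$

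Apart from the $o(1)$ term, the conditional mean of $\xi_t$ given $\mathcal F_t$ is a function $h(\theta_t,x_t)$. Its stationary mean is the left side of (5), which is zero. Hence $\xi$ is negligible by (F3) and Lemma 3. The explicit terms of $\xi_t$ are linear in $B$, so one null set serves for all $B$.

Finally, let $m_t=\langle e\rangle_t$ and $w_t=z_t-m_t$. The recursion for $w_t$ can be written in two ways:

$$\begin{aligned}w_{t+1}&=w_t+\beta_t\big(H_tw_t+(I+H_t)m_t+\xi_t\big)\\&=(1-\beta_t)w_t+\beta_t\big((I+H_t)z_t+\xi_t\big).\end{aligned}$$

Let $L$ be a deterministic bound on $\|I+H_t\|$. The first line and Lemma 2 give $\limsup\|w_t\|\le(2L/c)\varepsilon(B)$. The second line and (F1), applied to $\|w_t-\langle\xi\rangle_t\|$, give $\limsup\|w_t\|\le L\limsup\|z_t\|$. Therefore

$$\frac{\varepsilon(B)}{1+L}\le\limsup_t\|z_t\|\le\Big(1+\frac{2L}{c}\Big)\varepsilon(B).$$

Since $\omega^i_t-y_t\to0$, this proves (9). ■

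**Corollary 1:** In the setting of Theorem 1, the following hold almost surely.

1. If $W_t\to B$, then $\omega^i_t-\omega_{\theta_t}\to0$.
2. The same conclusion holds if (4) holds, $B$ is deterministic, and $\mathbb E[p^{ik}_t\mid\mathcal F_t,x_{t+1},r_{t+1},\mathcal K_t]=B^i_{kk}$ whenever $k\in\mathcal K_t$.
3. If $|r^i_t-r^j_t|\le\kappa$ for all $t$ and all normal $i,j$, then for every attack and every $B$,
$$\limsup_t\|\omega^i_t-\omega_{\theta_t}\|\le2C\kappa\max_x\|\phi(x)\|.$$

*Proof:* In case 1, $e_t\to0$.

In case 2, fix $k$ and cut time into blocks, each ending at a round in which $k$ is sent. The block ending at $t$ contributes

$$\sum_i(p^{ik}_t-B^i_{kk})\sum_{l\text{ in the block}}\beta_lb^{ik}_l$$

to $\sum_l\beta_le^k_l$. Set the contribution to zero if no block ends at $t$. These contributions are martingale differences of size $O(\gamma_t+\beta_t)$, so their sum converges by (4). An unfinished block contributes $O(\gamma_t+\beta_t)\to0$. Now apply (F2).

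In case 3, (F1) gives $\limsup|\mu^i_t-\mu^j_t|\le\kappa$. The entry $e^k_t$ is $\phi^k_t$ times a difference of two convex combinations of the numbers $r^i_{t+1}-\mu^i_t$. Hence $\|e_t\|\le(2\kappa+o(1))\|\phi_t\|$. ■

Case 1 contains the premise $W_t\equiv B$ used in [1], and also plain averaging ($f=0$). Case 2 covers random weights of constant mean drawn independently of the data. Case 3 is an almost sure counterpart of the bound in [4]. With a common reward, it gives exact convergence under every attack.

### C. The Actor Step

The actor claim of [1] fails for two separate reasons.

*Example 3 (oscillation):* Run the actor in the system of Example 1, with a new choice of signs $\sigma_t$. If $\sigma_t$ is eventually equal to $\sigma$, then the weights are eventually constant and (5) reads $(1-\theta^2)(\sigma/5-\omega_\theta)=0$. Corollary 1 gives $\omega_t\to\sigma/5$. Before projection, the actor increment is

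$$\alpha_t\omega_t\frac{1-\theta_tu_t}{1+\theta_tu_t},$$

and the fraction is at least $1/3$. So $\theta_t=\sigma/2$ eventually, almost surely.

We can therefore choose deterministic times $0=T_0<T_1<\cdots$ inductively, with $\sigma_t=(-1)^n$ on $[T_{n-1},T_n)$, so that $\mathbb P(\theta_{T_n}\ne(-1)^n/2)\le2^{-n}$. By the Borel–Cantelli lemma, $\theta_t$ almost surely visits both endpoints infinitely often.

*Example 4 (unstable limit):* Take $f=0$ and $\lambda^i=1$ for all $i$. Let worker 1 play $u$ with probability $\frac12+\frac u4\sin^2\theta$, where $\theta\in[-2,2]$. Assumptions 1–6 hold, $\omega_\theta=1$, and $F^1(\theta)=\sin\theta\cos\theta$. The score vanishes at $0$, so an actor started there stays forever at an unstable equilibrium.

A correct statement thus needs a condition on the critic and a condition on attraction. Since $F=(F^i)$ is only known to be continuous, stability and attraction below refer to all solutions of (6). Let $\bar\theta(\cdot)$ be the piecewise linear path with value $\theta_t$ at time $\sum_{l<t}\alpha_l$.

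**Theorem 2:** Let Assumptions 1–6 hold, with the actor (3) running. Almost surely, the following hold for every $B$ with $\varepsilon(B)=0$.

1. Every sequence of shifts $\bar\theta(T_n+\cdot)$ with $T_n\to\infty$ has a subsequence converging locally uniformly to a solution of (6).
2. The actor converges to an asymptotically stable equilibrium $\theta^*$ of (6) if and only if it has a limit point in the domain of attraction of $\theta^*$.

*Proof:* Omit the fixed Byzantine coordinates. By Theorem 1 and Lemma 3,

$$\theta_{t+1}=\Gamma\big(\theta_t+\alpha_t(F(\theta_t)+\zeta_t)\big),$$

where $\zeta$ is bounded and its $\alpha$-running average $m_t$ tends to zero. In particular $\bar\theta$ is Lipschitz, and the Arzelà–Ascoli theorem provides a subsequential limit $\vartheta$. For $v\in\Theta$, nonexpansiveness of $\Gamma$ gives

$$\|\theta_{t+1}-v\|^2\le\|\theta_t-v\|^2+2\alpha_t(F(\theta_t)+\zeta_t)^\top(\theta_t-v)+O(\alpha_t^2).$$

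We have $\alpha_t\zeta_t=m_{t+1}-m_t+\alpha_tm_t$ and $\theta_{t+1}-\theta_t=O(\alpha_t)$. Summation by parts shows that the $\zeta$ terms sum to $o(1)$ over late windows of bounded $\alpha$-length. Hence, for $0\le T<T'$,

$$\|\vartheta(T')-v\|^2-\|\vartheta(T)-v\|^2\le2\int_T^{T'}F(\vartheta)^\top(\vartheta-v).$$

At each positive time where $\vartheta$ is differentiable, it follows that $F(\vartheta)-\dot\vartheta$ lies in the normal cone of $\Theta$. Both $\dot\vartheta$ and $-\dot\vartheta$ lie in the tangent cone, so $\dot\vartheta$ is orthogonal to $F(\vartheta)-\dot\vartheta$. Thus $\dot\vartheta$ is the projection of $F(\vartheta)$ onto the tangent cone. At a point of a closed convex set, this projection equals the directional derivative $\hat\Gamma[F(\vartheta)]$ [13, Sec. III.5.3]. This proves part 1.

In part 2, necessity is clear. Conversely, part 1 gives a solution that starts at the given limit point and consists of limit points of $\theta_t$. It tends to $\theta^*$, so $\theta^*$ is also a limit point.

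Suppose $\theta_t\not\to\theta^*$. Choose $r>0$ so that the closed $r$-ball about $\theta^*$ in $\Theta$ lies in the domain of attraction and $\theta_t$ is outside it infinitely often. Choose $0<\delta<r$ so that solutions starting within $\delta$ of $\theta^*$ stay within $r/2$. At arbitrarily late times, $\bar\theta$ crosses from distance $\delta$ to distance $r$ while staying between the two. Apply part 1 at the starts of these crossings. The limiting solution starts at distance $\delta$, and either reaches distance $r$ or remains between $\delta$ and $r$ forever. The first contradicts stability, and the second contradicts attraction. ■

## IV. Conclusions

The main theorem of [1] is false as stated, for both the critic and the actor. Under a mild condition on the schedule, trimming does guarantee boundedness, agreement among the normal workers, and a critic error controlled by the spread of their rewards. The claimed critic limit is attained exactly when the running average in (8) vanishes. In that case the actor follows the claimed differential equation, and converges to an asymptotically stable equilibrium whenever it has a limit point in that equilibrium's domain of attraction. Describing the set of policies that an adversary can force when the running average does not vanish is left for future work.
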